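# A Pathwise Proof of the Convergence of AdamW

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Towards Understanding Convergence and Generalization of AdamW* asserts that AdamW finds an $\epsilon$-stationary point of a dynamically regularized loss with $\mathcal O(\epsilon^{-4})$ stochastic gradients. As printed, with constant weight decay and an arbitrary second-moment parameter, the theorem is false: we give a one-dimensional convex counterexample. The journal version lets the weight decay decrease geometrically. We give a short, self-contained proof in that setting, with the original learning rate, momentum parameter and order of complexity. One triangle inequality, applied to the whole trajectory, replaces the usual variance recursion and Lyapunov function. Probability enters only through the variance of a weighted sum. The same argument covers constant weight decay when the second moment has a long memory.

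## 1 Introduction

AdamW (Loshchilov & Hutter, 2019) combines the adaptive step of Adam (Kingma & Ba, 2015) with a separate shrinkage of the weights. Its preconditioner is random and correlated with the momentum. Moreover, the shrinkage corresponds to a regularizer that changes whenever the preconditioner does.

The manuscript of Anonymous (n.d.), which we call *the source*, studies the resulting dynamic loss $F_k$. Its Theorem 1 bounds the gradient of $F_k$, the step length and the momentum error. The proof builds a Lyapunov function from a reweighted loss and three auxiliary lemmas, one of which is incorrect. We ask which form of the theorem is true and how little is needed to prove it.

**Contributions:** First, we prove all three bounds for the decaying weight decay of the journal version (Zhou et al., 2024), and hence also for Adam. The proof has three short steps and no auxiliary lemmas. The first two steps are deterministic and hold for arbitrary gradient errors.

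Second, we show that the printed statement cannot be proved. For every constant weight decay $\lambda>0$, there is a problem on which $\mathbb E\|\nabla F_k(x_k)\|^2\ge\beta_2^2/25$ at every iteration, whatever the learning rate and momentum. We then recover the theorem for constant weight decay when $\beta_2$ is of order $1/T$, where $T$ is the number of iterations.

## 2 Related Work

**Convergence Analysis.** The shortest earlier proof we know of a comparable bound is that of Guo et al. (2021, Theorem 6), which has no weight decay. It couples a descent inequality with the variance recursion of Wang et al. (2017). The source follows this plan, using the dynamic loss of Xie et al. (2022). Li et al. (2025) also use a Lyapunov function containing the momentum error, and bound $\|\nabla F\|_1$ for small weight decay. We take the schedule and complexity of Zhou et al. (2024) from their Section 4.1. The simple proofs of Défossez et al. (2022) and Peng et al. (2025) concern Adam without weight decay. The former has dimension-dependent bounds, and the latter needs further conditions on the updates.

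**Momentum Analysis.** Our ingredients have precedents. The descent step is standard and appears in the same weighted norm in Li et al. (2025). The splitting of the momentum error into noise and lag is used by Cutkosky & Mehta (2020), whose steps have fixed length, and by Liu et al. (2020), who control the lag with a Lyapunov function. Zhu & Huang (2026) unroll the lag for proximal Adam with exact gradients. Bounding a filter in sequence norm and absorbing the result is the small-gain argument of control theory (Zames, 1966). Our contribution is to combine these ideas into a direct proof for stochastic AdamW.

**Nonconvergence.** Heilman & Mohanty (2026) give a counterexample for projected AdamW on a sequence of linear losses. Wang & Ning (2026a; 2026b) construct continuous and stochastic AdamW trajectories that have no limit. Our example addresses a different quantity, the dynamic gradient, and its lower bound is uniform in the learning rate.

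## 3 Notation and Preliminaries

**AdamW.** The objective is $F(x)=\mathbb E_\xi[f(x,\xi)]$ on $\mathbb R^d$, with a minimizer $x_*$. Operations and inequalities between vectors are coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_v^2=\sum_i v_ix_i^2$. Let $g_k$ be a gradient estimate at $x_k$ from a minibatch of size $b$. Starting from a fixed $x_0$, with $m_0=g_0$ and $n_0=g_0^2$, AdamW computes

$$
\begin{gathered}
m_k=(1-\beta_1)m_{k-1}+\beta_1g_k,\qquad n_k=(1-\beta_2)n_{k-1}+\beta_2g_k^2,\\
v_k=\sqrt{n_k+\delta},\qquad x_{k+1}=x_k-\eta\,m_k/v_k-\eta\lambda_kx_k .
\end{gathered}\tag{1}
$$

Here $\eta,\delta>0$, $\beta_1\in(0,1]$, $\beta_2\in(0,1)$ and $\lambda_k\in[0,\lambda]$. As in the source, a small $\beta_1$ or $\beta_2$ means a long memory.

**Analysis Assumptions.**

**Assumption 1** (Smoothness). *The gradient $\nabla F$ is $L$-Lipschitz.*

**Assumption 2** (Gradient estimates). *We have $\|g_k\|_\infty\le c_\infty$. Conditionally on the past, $\mathbb E[g_k]=\nabla F(x_k)$ and $\mathbb E\|g_k-\nabla F(x_k)\|^2\le\sigma^2/b$.*

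Assumption 1 is weaker than the samplewise smoothness assumed in the source. The variance bound is written in the form used in the source's proof (its Lemma 9). Put

$$
c_1=\sqrt\delta,\qquad c_2=\sqrt{c_\infty^2+\delta},\qquad \kappa=c_2/c_1,\qquad \mu=\beta_2c_\infty^2/\delta .
$$

Since $0\le n_k\le c_\infty^2$ and $n_{k+1}\le n_k+\mu\delta$, we have

$$
c_1\le v_k\le c_2,\qquad v_{k+1}\le\sqrt{1+\mu}\;v_k. \tag{2}
$$

The source writes $c_2=\mathcal O(c_\infty)$. When comparing with it, we accordingly take $\delta\le c_\infty^2$, which can be arranged by enlarging the upper bound $c_\infty$. Our theorems do not need this convention.

## 4 Convergence Analysis

Define the dynamic loss and the initial gaps by

$$
F_k(x)=F(x)+\frac{\lambda_k}{2}\|x\|_{v_k}^2,\qquad \Delta=F(x_0)-F(x_*),\qquad \Delta_\lambda=\Delta+\frac{\lambda c_2}{2}\|x_0\|^2 .
$$

In this notation, the parameters of the source's Theorem 1 are

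$$
\beta_1=\frac{b\epsilon^2}{3\kappa\sigma^2},\qquad \eta=\frac{\beta_1c_1}{2\sqrt\kappa\,L},\qquad\text{subject to}\quad \eta\Big(\lambda+\frac L{c_1}\Big)\le\frac1{2\kappa}. \tag{3}
$$

The source states the first two as upper bounds and computes its iteration count at equality. It imposes the third condition in its Appendix E.1. For $\lambda_k\equiv\lambda$, it claims that the time averages of

$$
\mathbb E\|\nabla F_k(x_k)\|^2,\qquad \mathbb E\|x_{k+1}-x_k\|_{v_k}^2,\qquad \mathbb E\|m_k-\nabla F(x_k)\|^2
$$

are at most $\epsilon^2$, $\eta^2\epsilon^2/4$ and $8\epsilon^2$, respectively, after

$$
T=\mathcal O\Big(\max\Big(\frac{c_\infty^{2.5}L\Delta\sigma^2}{\delta^{1.25}b\epsilon^4},\ \frac{c_\infty^2\sigma^4}{\delta b^2\epsilon^4}\Big)\Big) \tag{4}
$$

iterations. The journal version replaces the constant weight decay by $\lambda_k=\lambda(1-\mu)^k$.

### 4.1 Results on Decaying Weight Decay

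The following theorem is proved in Appendix A.1.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*

$$
\beta_1\le\frac{b\epsilon^2}{3\kappa\sigma^2},\qquad \eta\Big(\lambda+\frac{L}{c_1}\Big)+2\Big(\frac{\eta L}{\beta_1c_1}\Big)^2\le\frac34 . \tag{5}
$$

*Let $\beta_2\in(0,1)$ be arbitrary, and let $\lambda_{k+1}\le\lambda_k/\sqrt{1+\mu}$ for all $k$. Then for every*

$$
T\ge T_0:=\frac{12}{\epsilon^2}\max\Big(\frac{c_2\Delta_\lambda}{\eta},\ \frac{\kappa\sigma^2}{b\beta_1}\Big),
$$

*the iterates (1) satisfy*

$$
\begin{gathered}
\frac1T\sum_{k<T}\mathbb E\|\nabla F_k(x_k)\|^2\le\epsilon^2,\qquad
\frac1T\sum_{k<T}\mathbb E\|x_{k+1}-x_k\|_{v_k}^2\le\frac{4\eta^2\epsilon^2}{c_2},\\
\frac1T\sum_{k<T}\mathbb E\|m_k-\nabla F(x_k)\|^2\le\frac{4\epsilon^2}{\kappa}.
\end{gathered}\tag{6}
$$

*In $T_0$ one may also replace $\Delta_\lambda$ by $\Delta+C\eta$, where $C$ does not depend on $\eta,\beta_1,b,\epsilon$ or $T$.*

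**Complexity.** The schedule condition covers $\lambda=0$. It also covers the journal schedule whenever that schedule is nonnegative, that is, for $\mu\le1$. The parameters (3) satisfy (5), because the left side of its second inequality is at most $1/\kappa\le1/\sqrt2$. They give

$$
T_0=\max\Big(\frac{72\kappa^{2.5}L\Delta_\lambda\sigma^2}{b\epsilon^4},\ \frac{36\kappa^2\sigma^4}{b^2\epsilon^4}\Big).
$$

This is (4) with $\Delta_\lambda$ in place of $\Delta$. The last sentence of the theorem gives (4) with $\Delta$ itself, plus a lower-order term $12c_2C/\epsilon^2$. The stochastic gradient complexity is $b$ times the iteration count.

For small $\epsilon$, condition (5) also admits the larger learning rate $\eta=\beta_1c_1/(2L)$. This improves $\kappa^{2.5}$ to $\kappa^2$.

**Comparison with the printed statement.** The first bound in (6) is the printed one, and the third is stronger. Apart from the schedule, discussed in Sec. 4.2, there are two differences. In both places the printed statement fails.

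1. *The step-length bound.* Multiply $f,L,\sigma,c_\infty,\sqrt\delta$ and $\epsilon$ by $a>0$. The parameters (3), the count (4) and the iterates do not change. However, $\|x_{k+1}-x_k\|_{v_k}^2$ scales as $a$, while $\eta^2\epsilon^2/4$ scales as $a^2$. So the printed bound fails for small $a$ whenever the iterates move. The source's appendix actually arrives at the bound $4\eta^2\epsilon^2$ for the average of $\|v_k(x_{k+1}-x_k)\|^2$. That bound follows from (6), since $v_k\le c_2$.

2. *The dependence on $x_0$.* Start at a minimizer and translate the problem away from the origin. Then (4) does not change, whereas $\|\nabla F_0(x_0)\|\ge\lambda_0c_1\|x_0\|$ is unbounded if $\lambda_0>0$. So $T$ must depend on $x_0$, as it does through $\Delta_\lambda$ or $C$.

**Comparison with earlier proofs.** Both Guo et al. (2021) and the source rely on a recursion for $\mathbb E\|m_k-\nabla F(x_k)\|^2$. Proving it requires conditioning at each iteration and a Young inequality tuned to $\beta_1$. It must then be weighted against the descent inequality and telescoped. The source also reweights the regularizer.

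We use none of these devices. In the norm of the whole trajectory, the lag $\ell$ of the momentum and the steps $s$ satisfy

$$
\|\ell\|_T\le(1-\beta_1)\|\ell\|_T+L\|s\|_T .
$$

Substituting this into the descent inequality completes the optimization argument on every sample path. What remains is a moving average of the noise with fixed weights.

### 4.2 Results on Constant Weight Decay

The next theorem, proved in Appendix A.2, shows that the schedule condition cannot simply be dropped.

**Theorem 2.** *Let $\lambda_k\equiv\lambda>0$, $\beta_2\in(0,1)$ and $d=b=\delta=1$. There is a problem with convex, $1$-smooth sample losses that satisfies Assumptions 1 and 2 with $L=\sigma=1$ and $c_\infty=2$, and on which*

$$
\mathbb E\|\nabla F_k(x_k)\|^2\ge\beta_2^2/25\qquad\text{for all }k\ge0 .
$$

*This holds for every $x_0$ and all choices of $\eta$ and $\beta_1$, including time-varying ones.*

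Thus the gradient bound in the source's Theorem 1 fails for $\epsilon<\beta_2/5$, however large $T$ is. The same applies to its Theorem 2, on decaying learning rates.

The error lies in the source's Lemma 8. With the weights defined in its Appendix E.1, the case $k=0$ of that lemma reads $\|x_1\|_{v_0}^2\ge2\|x_0\|_{v_0}^2$. This is false for $x_0\ne0$ and small $\eta$.

A guarantee for constant weight decay that covers every batch size must therefore let $\beta_2$ shrink with $\epsilon$. The scaling $\beta_2\asymp1/T$, used for Adam by Défossez et al. (2022), is enough.

**Theorem 3.** *Let Assumptions 1 and 2 and condition (5) hold, and let $\lambda_k\equiv\lambda$. If $T\ge4T_0$, with $T_0$ defined using $\Delta_\lambda$, and $\beta_2\le\delta/(2c_\infty^2T)$, then (6) holds.*

The proof is in Appendix A.3. For $b=1$, Theorem 2 shows that $\beta_2=\mathcal O(\epsilon)$ is necessary, and Theorem 3 shows that $\beta_2$ of order $\epsilon^4$ is sufficient. We do not close this gap.

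## 5 Conclusion

The source's main theorem is false as printed. With the two corrections in Sec. 4.1, it holds at the claimed complexity if either the weight decay decreases or the second moment changes slowly. Both cases follow from one deterministic inequality and one variance computation. We have not addressed the source's results on PŁ problems or generalization.

## References

Anonymous. Towards understanding convergence and generalization of AdamW. Manuscript under double-blind review, n.d.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020. arXiv:2002.03305.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022. arXiv:2003.02395.

Z. Guo, Y. Xu, W. Yin, R. Jin, and T. Yang. A novel convergence analysis for algorithms of the Adam family and beyond. arXiv:2104.14840, 2021 (numbering of version 4).

S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

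D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

H. Li, Y. Dong, and Z. Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. *NeurIPS*, 2025. Extended version: arXiv:2505.11840.

Y. Liu, Y. Gao, and W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020. arXiv:2007.07989.

I. Loshchilov and F. Hutter. Decoupled weight decay regularization. *ICLR*, 2019.

H. Peng, S. Qin, Y. Yu, F. Jiang, H. Wang, and Z. Lin. Simple convergence proof of Adam from a sign-like descent perspective. arXiv:2507.05966, 2025.

B. Wang and N. Ning. On the convergence of continuous-time AdamW. arXiv:2611.20437, 2026a.

B. Wang and N. Ning. Residence and escape in stochastic AdamW. arXiv:2612.09576, 2026b.

M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161, 2017.

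X. Xie, P. Zhou, H. Li, Z. Lin, and S. Yan. Adan: Adaptive Nesterov momentum algorithm for faster optimizing deep models. arXiv:2208.06677, 2022.

G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 11, 1966.

P. Zhou, X. Xie, Z. Lin, and S. Yan. Towards understanding convergence and generalization of AdamW. *IEEE TPAMI*, 2024.

X. Zhu and Z. Huang. Proximal Adam algorithm for nonsmooth composite optimization and linear convergence under proximal PL geometry. arXiv:2611.17727, 2026.

## A Proofs of the Results in Sec. 4

### A.1 Proof of Theorem 1

*Proof.* Put $r_k=\nabla F_k(x_k)$, $e_k=m_k-\nabla F(x_k)$ and $u_k=r_k+e_k$. By (1), the step is $s_k:=x_{k+1}-x_k=-\eta u_k/v_k$. For a sequence $a$ of vectors, write $\|a\|_T^2=\sum_{k<T}\|a_k\|^2$. Let

$$
R=\sum_{k<T}\|r_k\|_{1/v_k}^2,\qquad U=\sum_{k<T}\|u_k\|_{1/v_k}^2,\qquad D=\sum_{k<T}\big[F_k(x_k)-F_k(x_{k+1})\big].
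$$

Then $c_1\|s\|_T^2\le\sum_{k<T}\|s_k\|_{v_k}^2=\eta^2U$.

**Step 1. The lag.** Let $\bar m_k$ be the moving average formed like $m_k$, but from the exact gradients $\nabla F(x_j)$. Split $e_k$ into the noise $z_k=m_k-\bar m_k$ and the lag $\ell_k=\bar m_k-\nabla F(x_k)$. We have

$$
\ell_0=0,\qquad \ell_{k+1}=(1-\beta_1)\big(\ell_k+\nabla F(x_k)-\nabla F(x_{k+1})\big).
$$

The triangle inequality gives $\|\ell\|_T\le(1-\beta_1)\|\ell\|_T+L\|s\|_T$, that is, $\|\ell\|_T\le L\|s\|_T/\beta_1$. Hence

$$
\|e\|_T^2\le2\|z\|_T^2+2\Big(\frac{\eta L}{\beta_1c_1}\Big)^2c_1U. \tag{7}
$$

**Step 2. Descent.** Since $F$ is smooth and the regularizer is quadratic,

$$
F_k(x_{k+1})-F_k(x_k)\le\langle r_k,s_k\rangle+\frac12\Big(\lambda+\frac L{c_1}\Big)\|s_k\|_{v_k}^2 .
$$

Since $e_k=u_k-r_k$, we also have $\langle r_k,s_k\rangle=\frac\eta2\big(\|e_k\|_{1/v_k}^2-\|r_k\|_{1/v_k}^2-\|u_k\|_{1/v_k}^2\big)$. Summing over $k<T$ gives

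$$
R+\Big(1-\eta\lambda-\frac{\eta L}{c_1}\Big)U\le\frac{2D}{\eta}+\frac{\|e\|_T^2}{c_1}.
$$

Insert (7) and use (5). On every sample path,

$$
R+\frac U4\le\frac{2D}{\eta}+\frac{2\|z\|_T^2}{c_1}. \tag{8}
$$

**Step 3. The noise.** We have $z_k=\sum_{j\le k}w_{kj}\,(g_j-\nabla F(x_j))$, where $w_{k0}=(1-\beta_1)^k$ and $w_{kj}=\beta_1(1-\beta_1)^{k-j}$ for $j\ge1$. The weights sum to one, so $\sum_jw_{kj}^2\le\max_jw_{kj}\le\beta_1+(1-\beta_1)^k$. The summands are martingale differences and hence orthogonal. Therefore

$$
\mathbb E\|z\|_T^2\le\frac{\sigma^2}{b}\Big(\beta_1T+\frac1{\beta_1}\Big). \tag{9}
$$

**Conclusion.** By (2) and the schedule condition, $\lambda_{k+1}v_{k+1}\le\lambda_kv_k$. Thus $F_{k+1}\le F_k$, and $D\le F_0(x_0)-F_T(x_T)\le\Delta_\lambda$. By (8),

$$
R+\frac U4\le B:=\frac{2\Delta_\lambda}{\eta}+\frac{2\|z\|_T^2}{c_1}.
$$

Using (2) for the first inequality below, and (7) with (5) for the third, we obtain

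$$
\|r\|_T^2\le c_2B,\qquad \sum_{k<T}\|s_k\|_{v_k}^2\le4\eta^2B,\qquad \|e\|_T^2\le c_1B+\tfrac34c_1U\le4c_1B. \tag{10}
$$

These give (6), because (9), (5) and $T\ge T_0$ imply

$$
\frac{c_2\,\mathbb EB}{T}\le\frac{2c_2\Delta_\lambda}{\eta T}+\frac{2\kappa\sigma^2\beta_1}{b}+\frac{2\kappa\sigma^2}{b\beta_1T}\le\Big(\frac16+\frac23+\frac16\Big)\epsilon^2=\epsilon^2. \tag{11}
$$

For the last sentence of the theorem, it suffices to show $D\le\Delta+C\eta$. Convexity of $\|\cdot\|_{v_k}^2$ gives

$$
D\le\Delta+\eta\sum_{k<T}\lambda_k\langle x_k,u_k\rangle .
$$

Let $G=\sqrt d\,c_\infty$, so that $\|m_k\|\le G$. By (5), $\eta\lambda\le1$ and $\eta\le c_1/L$. Hence $\|x_k\|\le X_k:=\|x_0\|+kG/L$ and $\|u_k\|\le G+\lambda c_2X_k$. We may therefore take

$$
C=\lambda\sum_{k\ge0}(1+\mu)^{-k/2}X_k\,(G+\lambda c_2X_k)<\infty .\qquad\square
$$

### A.2 Proof of Theorem 2

*Proof.* Let $F$ be a Huber function with derivative

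$$
F'(x)=\max\big(-1,\ \min(1,\ x-1-2/\lambda)\big),
$$

and let $f(x,\xi)=F(x)+\xi x$ with $\xi$ uniform on $\{-1,1\}$. Then $F$ has the minimizer $1+2/\lambda$, the assumptions hold, and $1\le v_k\le\sqrt5$. Condition on the samples drawn before iteration $k$. This fixes $x_k$, and $\nabla F_k(x_k)=F'(x_k)+\lambda v_kx_k$.

If $x_k\ge2/\lambda$, then $\nabla F_k(x_k)\ge-1+2=1$.

If $x_k<2/\lambda$, then $F'(x_k)=-1$, and $g_k$ equals $-2$ or $0$ with equal probability. Let $v$ and $v'$ be the corresponding values of $v_k$. They satisfy $v^2-v'^2\ge4\beta_2$, with equality unless $k=0$. The two values of $\nabla F_k(x_k)$ are $r=\lambda vx_k-1$ and $r'=\lambda v'x_k-1$. Eliminating $x_k$ gives

$$
v'r-vr'=v-v'\ge\frac{4\beta_2}{2\sqrt5}.
$$

By Cauchy–Schwarz, $10(r^2+r'^2)\ge4\beta_2^2/5$, so $(r^2+r'^2)/2\ge\beta_2^2/25$.

In both cases the conditional second moment is at least $\beta_2^2/25$. Taking expectations proves the claim. $\square$

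### A.3 Proof of Theorem 3

*Proof.* Steps 1–3 of Appendix A.1 did not use the schedule condition, and they hold for every horizon. Write $R_t,U_t,D_t$ for the sums up to a horizon $t\le T$, and keep $B$ as defined at horizon $T$. Put

$$
\Psi_t=F_{t-1}(x_t)-F(x_*)\ge0,\qquad M=\max_{1\le t\le T}\Psi_t .
$$

By (2), $F_k(x_k)-F(x_*)\le(1+\mu/2)\Psi_k$ for $k\ge1$. Since $\mu T\le1/2$, summation gives $D_t\le\Delta_\lambda-\Psi_t+M/4$. So (8) at horizon $t$ yields, on every sample path,

$$
R_t+\frac{U_t}4+\frac{2\Psi_t}{\eta}\le B+\frac{M}{2\eta}.
$$

Choosing $t$ with $\Psi_t=M$ shows that $M/(2\eta)\le B/3$. Choosing $t=T$ then gives $R+U/4\le4B/3$. Thus (10) holds with $4B/3$ in place of $B$. For $T\ge4T_0$, the computation (11) gives

$$
\frac{c_2}{T}\,\mathbb E\Big[\frac{4B}{3}\Big]\le\frac43\Big(\frac1{24}+\frac23+\frac1{24}\Big)\epsilon^2=\epsilon^2,
$$

and (6) follows. $\square$
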